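\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}{Claim}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\EDC}{\mathrm{EDC}}

\title{Egalitarian solution for games \\ with a vanishing monetary unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask what becomes of the egalitarian solution of Dutta and Ray for an integer-valued $n$-player game when payoffs must be multiples of a monetary unit $1/k$ and $k$ tends to infinity.
We first show that there are at most $n!\,n^{n-1}$ solutions for every $k$.
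The solution sets need not converge, but they approach a periodic sequence of finite limit sets.
For convex games, they converge to the continuous egalitarian solution if and only if that solution is equal division subject to individual rationality alone.
Also for convex games, the Lorenz-undominated elements of each limit set are the strong constrained egalitarian allocations, up to permutations of coordinates.
Finally, we prove that the largest possible size of a limit set is $(n!)^{2+o(1)}$ and that the largest possible period is $\exp((1/2+o(1))n^2)$, both among all games and among convex games.
\end{abstract}

\section{Introduction}
The egalitarian solution of Dutta--Ray (1989) \cite{DR89} selects the most equal allocations among those that no coalition can block, where a blocking coalition must itself use an egalitarian allocation.
A transferable utility game has at most one such solution.
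A convex game has exactly one, and it is the lexicographically optimal base of the core in the sense of Fujishige \cite{Fuj80,Fuj05}.

Dutta--Ray (1991) \cite{DR91} proposed a second concept, in which every member of a blocking coalition must gain strictly.
The resulting {\em strong constrained egalitarian allocations} are the Lorenz-undominated elements of the equal division core of Selten \cite{Selten}, and they may lie outside the core of a convex game.
Llerena et al.\ \cite{LRV} compute them from a finite family of convex games, and Llerena--Mauri \cite{LM} connect the two concepts through a set-valued solution.
Money is perfectly divisible in all of these works.

For integral payoffs, Frank--Murota \cite{FM22,FM23} described the most equal integral elements of the core of a convex game and showed that they are roundings of the continuous solution.
Czarnecki et al.\ \cite{CKSS} studied roundings of the Shapley value.
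Otsuka \cite{Otsuka} instead carried the recursive definition of Dutta--Ray itself over to games with discrete side payment.
He proved existence for convex games and found a three-player convex game with the solutions $(60,70,80)$, $(64,65,81)$ and $(65,64,81)$.
The first is the continuous solution.
In the other two, one extra unit stops the richest player from blocking, and several units then move between the remaining players.

This example leads to our question: what happens to the discrete egalitarian solutions as the monetary unit tends to zero?
In alternating-offer bargaining with a fixed discount rate, van Damme et al.\ \cite{DSW} showed that the effect of a smallest money unit disappears in the limit.
To our knowledge the question has not been considered for the egalitarian solution, nor has the number of discrete solutions been bounded in terms of the number of players.

We obtain the following answer for integer-valued games with $n$ players and unit $1/k$.
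First, an approximate form of the uniqueness theorem survives, and it bounds the number of solutions by $n!\,n^{n-1}$ (Theorem \ref{thm:count}).
Second, the solution sets converge to finite, possibly empty, limit sets along the residue classes of $k$ modulo a number depending only on $n$ (Theorem \ref{thm:periodic}).
The limit depends on the residue class already for a four-player unanimity game.
Third, for convex games the most equal elements of every limit set are the 1991 allocations of Dutta--Ray, up to permutations of coordinates (Theorem \ref{thm:strong}).
For these games, convergence to the 1989 solution holds exactly when that solution has the form $x_i=\max\{v(\{i\}),\lambda\}$ (Theorem \ref{thm:converge}).
Fourth, the largest size of a limit set is $(n!)^{2+o(1)}$ and the largest period is $\exp((1/2+o(1))n^2)$.
Both lower bounds are given by convex games (Theorems \ref{thm:many} and \ref{thm:long}).

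Section \ref{sec:prelim} reviews the definitions.
Section \ref{sec:number} bounds the number of solutions, and Section \ref{sec:limit} constructs the limit sets.
Section \ref{sec:strong} compares them with the two continuous solutions.
Section \ref{sec:sharp} proves the lower bounds.

\section{Egalitarian solution in the discrete and continuous cases}\label{sec:prelim}

\subsection{Definition and Notation}
Let $N=\{1,\dots,n\}$ with $n\ge2$.
A {\em coalition} is a nonempty subset of $N$.
A {\em discrete game} $(N,v)$ is given by a function $v\colon 2^N\to\Z$ with $v(\emptyset)=0$.
It is {\em convex} if $v$ is supermodular.
For a vector $x$, we write $x_T$ for its restriction to $T$, $x(T)$ for $\sum_{i\in T}x_i$, and $\max_T x$ for $\max_{i\in T}x_i$.
The notation $x<y$ means that $x\le y$ and $x\ne y$.
The {\em core} of a coalition $S$ is
\[
C(S,v)=\{x\in\R^S\mid x(S)=v(S),\ x(T)\ge v(T)\ (\forall T\subseteq S)\}.
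\]

Let $\overline{x}_h$ be the sum of the $h$ largest components of $x$.
For vectors with the same total, $y$ {\em majorizes} $x$, written $x\prec y$, if $\overline x\le\overline y$.
They are {\em value-equivalent} if $\overline x=\overline y$, and $x$ {\em Lorenz-dominates} $y$ if $\overline x<\overline y$.
For a set $X$ of vectors with a common total, $E(X)$ is the set of elements of $X$ that no element of $X$ Lorenz-dominates.
An integral vector is {\em near-uniform} if its components differ by at most one.
Such a vector is majorized by every integral vector with the same total.

\begin{definition}[Otsuka \cite{Otsuka}, following Dutta--Ray \cite{DR89}]\label{def:EL}
We proceed by induction on $|S|$.
A coalition $T\subseteq S$ {\em blocks} $x\in\Z^S$ {\em via} $y$ if $y\in EL(T,v)$ and $x_T<y$.
The {\em Lorenz core} $L(S,v)$ consists of the vectors $x\in\Z^S$ with $x(S)=v(S)$ that no coalition $T\subsetneq S$ blocks.
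The elements of $EL(S,v)=E(L(S,v))$ are the {\em egalitarian solutions} of $S$.
\end{definition}

Paying in multiples of $1/k$ is the same as multiplying all worths by $k$ and paying in integers.
Our object of study is therefore the sequence of sets
\[
\tfrac1k\,EL(N,kv)\qquad(k=1,2,\dots).
\]

\subsection{Basic properties}
Two observations will be used throughout.
First, a coalition $T$ with $x(T)\ge v(T)$ does not block $x$.
Hence the integral elements of $C(S,v)$ lie in $L(S,v)$, and an element of $L(S,v)$ is not blocked by $S$ either.
Second, every $x\in L(S,v)$ satisfies $x_i\ge v(\{i\})$.
Hence $L(S,v)$ is finite, and
\begin{equation}\label{eq:external}
\text{every element of $L(S,v)$ majorizes an element of $EL(S,v)$.}
\end{equation}

The {\em continuous egalitarian solution} is defined by using $\R^S$ instead of $\Z^S$ in Definition \ref{def:EL}.
We need two known results.

\begin{theorem}[Dutta--Ray \cite{DR89}]\label{thm:DR}
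A convex game has a unique continuous egalitarian solution $x^*$.
It lies in $C(N,v)$ and Lorenz-dominates all other elements of $C(N,v)$.
Each set $U=\{i\mid x^*_i\ge\theta\}$, $\theta\in\R$, satisfies $x^*(U)=v(U)$.
\end{theorem}

\begin{theorem}[Integrality of base polyhedra, see \cite{Fuj05}]\label{thm:box}
If $(N,v)$ is a discrete convex game and $x\in C(N,v)$, then $C(N,v)$ contains an integral vector $u$ with $\lfloor x\rfloor\le u\le\lceil x\rceil$.
\end{theorem}

In particular, $EL(N,v)$ is nonempty for a discrete convex game, as shown in \cite{Otsuka}.
We also record an elementary fact on majorization.

\begin{lemma}\label{lem:flat}
Let $u,y\in\Z^S$ have the same total, and let $A\subsetneq S$.
Suppose that $u$ is near-uniform on $S\setminus A$, that $u_i\ge u_j$ for all $i\in A$ and $j\in S\setminus A$, and that $y_A\ge u_A$.
Then $u\prec y$.
If moreover $u\in L(S,v)$ and $y\in EL(S,v)$, then $y_A=u_A$ and $y$ is near-uniform on $S\setminus A$.
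\end{lemma}
\begin{proof}
For $h\le|A|$, the inequality $\overline u_h\le\overline y_h$ follows from $y_A\ge u_A$.
Let $h>|A|$ and $l=|S|-h$.
The sum of the $l$ smallest components of $y$ is at most the corresponding sum for $y_{S\setminus A}$, and hence at most that for a near-uniform vector on $S\setminus A$ with total $y(S\setminus A)$.
Since $y(S\setminus A)\le u(S\setminus A)$, it is at most the sum of the $l$ smallest components of $u$.
Thus $u\prec y$.

Under the additional assumption, $u$ and $y$ must be value-equivalent.
Then $y(A)\le\overline y_{|A|}=u(A)$, so $y_A=u_A$, and $y_{S\setminus A}$ is a permutation of $u_{S\setminus A}$.
\end{proof}

\section{The number of egalitarian solutions}\label{sec:number}
In this section, $(N,v)$ is an arbitrary discrete game.
We start from the rich to poor transfer, which Dutta--Ray \cite{DR89} use in the continuous case.

\begin{lemma}\label{lem:step}
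Let $y\in EL(T,v)$, and let $i\in T$ satisfy $y_i\ge\min y+2$.
Then there are a coalition $T'\subsetneq T$ containing $i$ and $y'\in EL(T',v)$ such that
\[
y'_i\in\{y_i-1,y_i\},\qquad y'_h\ge y_h\quad(h\in T'\setminus\{i\}).
\]
\end{lemma}
\begin{proof}
Move one unit from $i$ to a poorest player.
The new vector Lorenz-dominates $y$, so some $T'\subsetneq T$ blocks it via some $y'$.
Then $y'_h\ge y_h$ for $h\ne i$.
Since $T'$ does not block $y$, we have $i\in T'$ and $y_i-1\le y'_i\le y_i$.
\end{proof}

By iteration, each payoff in a solution can be traced back to a coalition in which everybody receives almost as much.

\begin{lemma}\label{lem:descent}
Let $y\in EL(T,v)$ and $i\in T$.
Then there are a coalition $R\subseteq T$ containing $i$ and $z\in EL(R,v)$ such that
\[
\min z\ge y_i-|T|+1,\qquad z_h\ge y_h\quad(h\in R\setminus\{i\}).
\]
\end{lemma}
\begin{proof}
We use induction on $|T|$.
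If $\min y\ge y_i-|T|+1$, take $z=y$.
Otherwise $|T|\ge2$ and $y_i\ge\min y+2$.
Apply the induction hypothesis to the pair $(T',y')$ of Lemma \ref{lem:step}, and note that $y'_i-|T'|\ge y_i-|T|$.
\end{proof}

The next proposition takes the place of uniqueness.

\begin{proposition}\label{prop:unique}
Let $x\in L(N,v)$, $y\in EL(N,v)$ and $A\subsetneq N$.
If $x_A\le y_A$, then
\[
\max_{N\setminus A}y\le\max_{N\setminus A}x+n-1.
\]
\end{proposition}
\begin{proof}
Suppose that $y_i-n+1>\max_{N\setminus A}x$ for some $i\notin A$, and take $R$ and $z$ from Lemma \ref{lem:descent}.
We have $z_h\ge y_h\ge x_h$ for $h\in R\cap A$, and $z_h>x_h$ for $h\in R\setminus A$.
Since $i\in R\setminus A$, the coalition $R$ blocks $x$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:count}
Every discrete game with $n$ players has at most $n!\,n^{n-1}$ egalitarian solutions.
\end{theorem}
\begin{proof}
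Fix an ordering $i_1,\dots,i_n$ of $N$ and consider the solutions that are nonincreasing along it.
If two of them agree on $A=\{i_1,\dots,i_{h-1}\}$, then their payoffs to $i_h$ differ by at most $n-1$, by Proposition \ref{prop:unique}.
Given the earlier payoffs, there are thus at most $n$ possibilities for each of the first $n-1$ payoffs.
The last is determined by $v(N)$.
\end{proof}

\section{Limit sets}\label{sec:limit}
We now let the monetary unit tend to zero.
Put
\[
P_n=\prod_{j=1}^n\operatorname{lcm}(1,\dots,j).
\]
The prime number theorem gives $\log\operatorname{lcm}(1,\dots,j)=(1+o(1))j$, and hence $\log P_n=(1/2+o(1))n^2$.

\begin{theorem}\label{thm:periodic}
For every discrete game $(N,v)$ and every integer $\rho$, there is a finite set $F_\rho$ of pairs of rational vectors such that
\[
EL(N,kv)=\{ka+c\mid(a,c)\in F_\rho\}
\]
for all sufficiently large $k\equiv\rho\pmod{P_n}$.
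\end{theorem}
\begin{proof}
We prove the statement for each coalition $S$, with modulus $P_s$, by induction on $s=|S|$.
The case $s=1$ is clear.
Let $s\ge2$ and let $k\equiv\rho\pmod{P_s}$ be large.

For $x\in EL(S,kv)$, put $B=\{i\in S\mid x_i\le\min x+1\}$.
By Lemma \ref{lem:step}, each $x_i$ with $i\notin B$ equals $y_i$ or $y_i+1$ for a solution $y$ of a proper subcoalition.
By the induction hypothesis, it is therefore the value at $k$ of one of finitely many affine functions, each of which changes by an integer when $k$ increases by $P_{s-1}$.
Fix $B$ and these functions.
The amount $kv(S)-x(S\setminus B)$ left for $B$ is then an affine function with the same property.
Since $|B|P_{s-1}$ divides $P_s$, its residue modulo $|B|$ is constant on our class.
Its near-uniform divisions among $B$ are thus affine in $k$ on this class.

We have obtained a finite family of affine maps whose values at $k$ include all of $EL(S,kv)$.
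By \eqref{eq:external}, $EL(S,kv)$ consists of the Lorenz-undominated vectors among those values that lie in $L(S,kv)$.
By the induction hypothesis, whether the value of a given map lies in $L(S,kv)$ is decided by the signs of finitely many affine functions of $k$.
The same holds for Lorenz-domination between the values of two maps.
All these signs are eventually constant, which completes the induction.
\end{proof}

Eventual affine behavior on residue classes is familiar for families defined in Presburger arithmetic (see Woods \cite{Woods}).
The direct argument above gives a modulus that does not depend on the worths.

\begin{definition}
The set $\Lambda_\rho=\{a\mid(a,c)\in F_\rho\}$ is the {\em limit set} of $(N,v)$ for the residue $\rho$.
The least period of the sequence $(\Lambda_\rho)_{\rho\in\Z}$ is the {\em period} of $(N,v)$.
\end{definition}

Thus $\frac1kEL(N,kv)$ converges to $\Lambda_\rho$ in the Hausdorff metric along $k\equiv\rho\pmod{P_n}$, or is eventually empty on this class if $\Lambda_\rho=\emptyset$.
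The whole sequence converges exactly when the period is one.
By Theorems \ref{thm:count} and \ref{thm:periodic},
\begin{equation}\label{eq:upper}
|\Lambda_\rho|\le n!\,n^{n-1},\qquad\text{and the period divides }P_n.
\end{equation}

\begin{example}\label{ex:unanimity}
Let $n=4$, and let $v(S)=1$ if $S\supseteq\{1,2,3\}$ and $v(S)=0$ otherwise.
This game is convex.
In the game $kv$, the solutions of $\{1,2,3\}$ are the near-uniform divisions of $k$, and the other proper coalitions have only the solution $0$.
Hence a nonnegative integral vector with total $k$ lies in $L(N,kv)$ exactly in the following cases:
\begin{enumerate}[(a)]
\item players $1,2,3$ divide $k$ near-uniformly;
\item one of them receives at least $\lceil k/3\rceil+1$;
\item $k\equiv1\pmod3$ and two of them receive $\lceil k/3\rceil$.
\end{enumerate}
For large $k$, Lemma \ref{lem:flat} gives the most equal vectors in each case, and those from different cases are Lorenz-incomparable.
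Up to permutations of the first three players, we obtain the following table.
\[
\begin{array}{cccc}
\text{case}&k=240&k=100&\text{limit of }x/k\\ \hline
\text{(a)}&(80,80,80,0)&(34,33,33,0)&(1/3,1/3,1/3,0)\\
\text{(b)}&(81,53,53,53)&(35,22,22,21)&(1/3,2/9,2/9,2/9)\\
&&(35,21,22,22)&\\
\text{(c)}&\text{none}&(34,34,16,16)&(1/3,1/3,1/6,1/6)\\ \hline
\end{array}
\]
The last limit belongs to $\Lambda_\rho$ if and only if $\rho\equiv1\pmod3$.
The period is therefore three, and the solution sets do not converge.
\qed
\end{example}

\section{Relationship with the continuous solutions}\label{sec:strong}
In Example \ref{ex:unanimity}, the limit (a) is the continuous egalitarian solution, but the limit (b) Lorenz-dominates it.
In this section we identify the most equal limits, and then determine when the solutions of a convex game converge to $x^*$.

\subsection{Strong constrained egalitarian allocations}
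Define
\[
D=\{x\in\R^N\mid\max\nolimits_Tx\ge v(T)/|T|\ \ (\emptyset\ne T\subsetneq N)\}.
\]
The {\em equal division core} \cite{Selten} is $\EDC(N,v)=\{x\in D\mid x(N)=v(N)\}$.
It contains the core.
The {\em strong constrained egalitarian allocations} \cite{DR91} are the elements of $E(\EDC(N,v))$, and we take this description as their definition.

\begin{lemma}\label{lem:sandwich}
For every discrete game, the following hold.
\begin{enumerate}[{\rm(i)}]
\item $L(N,v)\subseteq\EDC(N,v)$.
\item If $x\in\Z^N$, $x(N)=v(N)$, and $\max_Tx\ge v(T)/|T|+n-1$ for all coalitions $T\ne N$, then $x\in L(N,v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x\in\Z^N$, and suppose that $\mu=\max_Tx<v(T)/|T|$ for a coalition $T\ne N$.
Take a minimal coalition $R\subseteq T$ with $v(R)>\mu|R|$, and a near-uniform $y\in\Z^R$ with total $v(R)$.
All components of $y$ are at least $\mu$, so $y\in C(R,v)$ by the minimality of $R$.
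Hence $y\in EL(R,v)$, and $R$ blocks $x$ via $y$.

(ii) Suppose that $T\ne N$ blocks $x$ via $y$.
Lemma \ref{lem:descent}, applied to a richest player in $y$, gives $R\subseteq T$ and $z\in EL(R,v)$ with
\[
v(R)/|R|\ge\min z\ge\max y-(n-2)\ge\max\nolimits_Rx-(n-2).
\]
This contradicts the assumption.
\end{proof}

We call $(N,v)$ {\em regular} if no element of $\EDC(N,v)$ is a minimal element of $D$ in the componentwise order.

\begin{lemma}\label{lem:regular}
Every convex game that is not additive is regular.
For any fixed worths of the proper coalitions, all but finitely many values of $v(N)$ give a regular game.
\end{lemma}
\begin{proof}
Let $x$ be minimal in $D$.
Since $x_i$ cannot be lowered, each $i$ belongs to a coalition $T_i\ne N$ with
\[
x_i=v(T_i)/|T_i|,\qquad x_j<x_i\quad(j\in T_i\setminus\{i\}).
\]
So $D$ has finitely many minimal elements.
As $D$ does not depend on $v(N)$, the second assertion follows.

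Let $v$ be convex, and number the players so that $x_1\le\dots\le x_n$.
Then $T_i\subseteq\{1,\dots,i\}$.
If $|T_i|\ge2$, then $x\in D$ gives $v(T_i\setminus\{i\})<(|T_i|-1)x_i$.
By supermodularity,
\[
v(\{1,\dots,i\})-v(\{1,\dots,i-1\})\ge v(T_i)-v(T_i\setminus\{i\})\ge x_i,
\]
where the last inequality is strict unless $T_i=\{i\}$.
If $x(N)=v(N)$, summation shows that every $T_i$ is a singleton.
Then $v(N)=\sum_iv(\{i\})$, and a convex game with this property is additive.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $(N,v)$ be a discrete game that is convex or regular, and let $\rho\in\Z$.
Then $\Lambda_\rho\subseteq\EDC(N,v)$, and every element of $\EDC(N,v)$ majorizes an element of $\Lambda_\rho$.
Consequently, every element of $E(\Lambda_\rho)$ is a strong constrained egalitarian allocation, and every such allocation is value-equivalent to an element of $E(\Lambda_\rho)$.
\end{theorem}
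\begin{proof}
If $v$ is additive, both $\Lambda_\rho$ and $\EDC(N,v)$ consist of the vector $(v(\{i\}))_{i\in N}$.
By Lemma \ref{lem:regular}, we may thus assume that the game is regular.
The inclusion follows from Lemma \ref{lem:sandwich}(i), since $\EDC(N,v)$ is closed.

Let $x\in\EDC(N,v)$.
Choose $x'\in D$ with $x'<x$, and put $\beta=n^2/(x(N)-x'(N))$.
For $k\ge\beta$, the vector $x-(\beta/k)(x-x')$ is at least $x'$, so it lies in $D$.
The integral vector with components
\[
\lceil kx_i-\beta(x_i-x'_i)\rceil+n-1\qquad(i\in N)
\]
has total between $kv(N)-n$ and $kv(N)$.
Add the missing amount to one component, and call the result $u^k$.
Then $u^k/k\to x$, and $u^k\in L(N,kv)$ by Lemma \ref{lem:sandwich}(ii).
By \eqref{eq:external} and Theorem \ref{thm:periodic}, some $(a,c)\in F_\rho$ satisfies $ka+c\prec u^k$ for infinitely many $k$.
Hence $a\prec x$.

It follows that an element of $\Lambda_\rho$ that is Lorenz-dominated in $\EDC(N,v)$ is also Lorenz-dominated in $\Lambda_\rho$.
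Finally, if $x\in E(\EDC(N,v))$, then the vector $a\prec x$ just found is value-equivalent to $x$, and so lies in $E(\Lambda_\rho)$.
\end{proof}

\subsection{Convergence to the continuous egalitarian solution}

\begin{theorem}\label{thm:converge}
For a discrete convex game with continuous egalitarian solution $x^*$, the following are equivalent.
\begin{enumerate}[{\rm(A)}]
\item $\frac1kEL(N,kv)$ converges to $\{x^*\}$ as $k\to\infty$.
\item $\Lambda_\rho\subseteq C(N,v)$ for some $\rho$.
\item There is $\lambda\in\R$ with $x^*_i=\max\{v(\{i\}),\lambda\}$ for all $i\in N$.
\end{enumerate}
If they hold, then $|y_i-kx^*_i|<1$ for all $k\ge1$, $y\in EL(N,kv)$ and $i\in N$.
\end{theorem}
\begin{proof}
(A) implies (B) by Theorem \ref{thm:DR}.

Assume (B).
No element of $\EDC(N,v)$ Lorenz-dominates $x^*$, for otherwise an element of $\Lambda_\rho\subseteq C(N,v)$ would do so by Theorem \ref{thm:strong}.
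Put $\lambda=\min x^*$, and suppose that $x^*_i>\max\{v(\{i\}),\lambda\}$ for some $i$.
Move a small amount from $i$ to a poorest player.
The new vector Lorenz-dominates $x^*$.
To see that it lies in $\EDC(N,v)$, it suffices to consider a coalition $T$ in which $i$ is the unique richest player.
If $T=\{i\}$, then $x^*_i>v(T)$ by assumption.
Otherwise $x^*_i>x^*(T)/|T|\ge v(T)/|T|$.
Both inequalities survive a small transfer.
This contradiction proves (C).

Assume (C).
We may take $\lambda=\min x^*$.
Put $A=\{i\mid x^*_i>\lambda\}$, and round $kx^*$ to an integral $u\in C(N,kv)$ by Theorem \ref{thm:box}.
Then $u_i=kv(\{i\})\ge\lceil k\lambda\rceil$ on $A$, and $u_i\in\{\lfloor k\lambda\rfloor,\lceil k\lambda\rceil\}$ outside $A$.
Every $y\in EL(N,kv)$ satisfies $y_A\ge u_A$.
By Lemma \ref{lem:flat}, $y_A=kx^*_A$, and $y$ is near-uniform outside $A$, with average $k\lambda$.
This proves the last assertion and (A).
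\end{proof}

Thus, if a convex game violates (C), then for every sufficiently small unit it has a solution whose distance from the core exceeds a fixed positive number.

\begin{remark}
For a convex game, $x^*$ always belongs to $\Lambda_0$.
Indeed, let $\emptyset=U_0\subsetneq U_1\subsetneq\cdots$ be the sets in Theorem \ref{thm:DR}, and let $P_n$ divide $k$.
Then $x=kx^*$ is integral and $x_{U_l}\in L(U_l,kv)$ for $l\ge1$.
Suppose that $x_{U_h}\in EL(U_h,kv)$ for $1\le h<l$, and let $z\in L(U_l,kv)$ satisfy $z\prec x_{U_l}$.
If $z=x$ on $U_{h-1}$, majorization gives $z\le x$ on $U_h$.
Equality follows because $U_h$ does not block $z$ when $h<l$, and because the totals agree when $h=l$.
Hence $z=x_{U_l}$, and $x_{U_l}\in EL(U_l,kv)$.
By induction, $x\in EL(N,kv)$.
\qed
\end{remark}

\section{The size and the period of limit sets}\label{sec:sharp}
In this section, we show that both bounds in \eqref{eq:upper} have the correct leading term in the exponent.
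The two constructions rest on an explicit family of solutions in which some players are paid a few units more than an equal share.

\subsection{Solutions along a chain of coalitions}
Consider a discrete game with $n$ players, coalitions $C_0\subsetneq\dots\subsetneq C_m$ with $|C_j|=s+j$ and $s\ge2$, and an integer $K$ such that
\begin{equation}\label{eq:chain}
\begin{aligned}
v(C_j)&=K&&(0\le j\le m),\\
v(T)&\le4^{-n}K&&\text{for every other coalition }T\subseteq C_m.
\end{aligned}
\end{equation}
A {\em premium sequence} is a sequence $b=(b_1,\dots,b_t)$ of positive integers, possibly empty, whose sum $|b|$ is at most $\min\{m+1,n-s\}$.
For $0\le h\le t$, put
\[
j_h=b_1+\dots+b_h,\qquad d_h=s+j_h-h.
\]
Note that $2\le d_0\le\dots\le d_t\le n$.
Starting from $R_0=K$, define for $1\le h\le t$
\begin{equation}\label{eq:recursion}
p_h=\Bigl\lceil\frac{R_{h-1}}{d_{h-1}}\Bigr\rceil+b_h,\qquad
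R_h=R_{h-1}-p_h,\qquad
\tau_h=\Bigl\lfloor\frac{R_h}{d_h-1}\Bigr\rfloor,
\end{equation}
and put $p_{t+1}=\lceil R_t/d_t\rceil$.
At step $h$, one player takes an equal share of the remainder plus a premium of $b_h$ units, and $b_h$ new players join those who share what is left.

A {\em $b$-list} is a sequence of distinct players $i_1,\dots,i_t$ with $i_h\in C_{j_{h-1}}$.
If $|b|\le m$, a {\em $b$-allocation} is a vector on $C_{|b|}$ that pays $p_1,\dots,p_t$ along a $b$-list and divides $R_t$ near-uniformly among the other $d_t$ players.

Let $\alpha_h=\prod_{0\le g<h}(1-1/d_g)$ and $\ell_h=\alpha_h/d_h$.
With error terms bounded in terms of $n$ alone, we have
\begin{equation}\label{eq:asymp}
R_h=\alpha_hK+O(1),\quad p_{h+1}=\ell_hK+O(1),\quad
\tau_h=\frac{d_h}{d_h-1}\,\ell_hK+O(1).
\end{equation}
Moreover, $\ell_h<\alpha_h/(d_{h-1}-1)=\ell_{h-1}$ and $\ell_h\ge2^{-n}/n>4^{-n}$.
There are only finitely many choices of $s$ and $b$ for given $n$.
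Hence there is $K_0(n)$ such that, for $K\ge K_0(n)$ and every premium sequence,
\begin{gather}
K>p_1>\dots>p_{t+1}\ge\lfloor R_t/d_t\rfloor>4^{-n}K,\label{eq:order}\\
p_{h+1}+b_h<\tau_h\qquad(1\le h\le t).\label{eq:gap}
\end{gather}

\begin{proposition}\label{prop:chain}
Assume \eqref{eq:chain} and $K\ge K_0(n)$, and let $b$ be a premium sequence.
In {\rm(i)--(iii)}, let $t\ge1$ and $z\in\Z^S$ with $S\supseteq C_{|b|-1}$, and call $z$ {\em $b$-unblocked} if no $C_j$ with $j<|b|$ blocks it.
In {\rm(ii)} and {\rm(iii)}, assume that $z$ is $b$-unblocked, and enumerate $S$ as $i_1,i_2,\dots$ in nonincreasing order of $z$.
\begin{enumerate}[{\rm(i)}]
\item If $z$ pays $p_1,\dots,p_t$ along a $b$-list, then $z$ is $b$-unblocked.
\item Let $1\le h\le t$, and suppose that $i_g\in C_{j_{g-1}}$ and $z_{i_g}=p_g$ for all $g<h$.
Then $z_{i_h}\ge p_h-b_h$.
If also $z_{i_{h+1}}<\tau_h$, then $i_h\in C_{j_{h-1}}$ and $z_{i_h}\ge p_h$.
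\item If $\overline z_h\le p_1+\dots+p_h$ for $1\le h\le t+1$, then $i_1,\dots,i_t$ is a $b$-list and $z$ pays $p_1,\dots,p_t$ along it.
\item If $|b|\le m$, then every $b$-allocation belongs to $EL(C_{|b|},v)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $|b|$.
If $b$ is empty, a $b$-allocation is near-uniform and lies in $C(C_0,v)$ by \eqref{eq:chain} and \eqref{eq:order}, so (iv) holds.
Let $t\ge1$, and assume (iv) for all smaller sums.

We first describe the solutions used for comparison.
Let $1\le h\le t$ and $0\le c<b_h$, and let $i_1,\dots,i_h$ be distinct players with $i_g\in C_{j_{g-1}}$.
Let $u^{h,c}$ be a vector on $C_{j_{h-1}+c}$ with total $K$ that pays $p_g$ to $i_g$ for $g<h$, pays $p_h-b_h+c$ to $i_h$, and is near-uniform elsewhere.
It is a $(b_1,\dots,b_{h-1},c)$-allocation if $c>0$, and a $(b_1,\dots,b_{h-1})$-allocation if $c=0$.
In either case it is an egalitarian solution of $C_{j_{h-1}+c}$.
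It pays every player other than $i_1,\dots,i_h$ at least
\begin{equation}\label{eq:rest}
\Bigl\lfloor\frac{R_h+(b_h-c)}{d_h-(b_h-c)}\Bigr\rfloor\ge\tau_h.
\end{equation}

(i) Let $i_1,\dots,i_t$ be the $b$-list, and suppose that $C_j$ with $j<|b|$ blocks $z$ via $y$.
Write $j=j_{h-1}+c$ with $0\le c<b_h$.
Then $y\ge u^{h,c}$ on $A=\{i_1,\dots,i_h\}$, with strict inequality at $i_h$.
This contradicts Lemma \ref{lem:flat}.

(ii) Let $u$ be a $(b_1,\dots,b_{h-1})$-allocation with list $i_1,\dots,i_{h-1}$.
If $z_{i_h}<p_h-b_h=\lceil R_{h-1}/d_{h-1}\rceil$, then $C_{j_{h-1}}$ blocks $z$ via $u$.
This proves the first assertion.

Now let $z_{i_{h+1}}<\tau_h$.
Since
\[
R_{h-1}/d_{h-1}\ge R_h/(d_{h-1}-1)\ge R_h/(d_h-1),
\]
every component of $u$ is at least $\tau_h$.
If $i_h\notin C_{j_{h-1}}$, then again $C_{j_{h-1}}$ blocks $z$ via $u$.
So $i_h\in C_{j_{h-1}}$.
If $z_{i_h}=p_h-b_h+c$ with $0\le c<b_h$, then $C_{j_{h-1}+c}$ blocks $z$ via $u^{h,c}$, by \eqref{eq:rest}.
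Hence $z_{i_h}\ge p_h$.

(iii) Suppose that the conclusion holds for the first $h-1$ players, where $h\le t$.
The assumption gives $z_{i_h}\le p_h$.
With the first assertion of (ii) and \eqref{eq:gap}, it also gives
\[
z_{i_{h+1}}\le p_h+p_{h+1}-z_{i_h}\le p_{h+1}+b_h<\tau_h.
\]
By (ii), $i_h\in C_{j_{h-1}}$ and $z_{i_h}=p_h$.

(iv) Let $x$ be a $b$-allocation.
By (i), no $C_j$ with $j<|b|$ blocks it.
Every other coalition $T\subsetneq C_{|b|}$ satisfies $x(T)>4^{-n}K\ge v(T)$.
So $x\in L(C_{|b|},v)$.
Let $z\in L(C_{|b|},v)$ satisfy $z\prec x$.
By (iii), the $t$ largest components of $z$ are those of $x$.
After a permutation of coordinates, Lemma \ref{lem:flat} gives $x\prec z$.
Thus $z$ does not Lorenz-dominate $x$.
\end{proof}

To realize \eqref{eq:chain} in convex games, we use a set $W=\{w_1,\dots,w_m\}$ of players.
Put $W_j=\{w_1,\dots,w_j\}$ and
\[
\gamma(S)=|S\cap W|-\sum_{j=1}^m[W_j\subseteq S],
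\]
where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.
The function $-\gamma$ is supermodular.
We have $\gamma(S)=0$ if $S\cap W$ is one of $W_0=\emptyset,W_1,\dots,W_m$, and $\gamma(S)\ge1$ otherwise.

The games below have some negative worths.
This is inessential, because adding $c|S|$ to every $v(S)$, for an integer $c$, merely adds $c$ to every payoff in every solution.

\subsection{The largest size}

\begin{theorem}\label{thm:many}
For every sufficiently large $n$, there is a discrete convex game with $n$ players each of whose limit sets has at least
\[
\exp\bigl(2n\log n-O(n\log\log n)\bigr)
\]
elements.
Hence the largest number of egalitarian solutions and the largest size of a limit set are both $(n!)^{2+o(1)}$, among all discrete games with $n$ players as well as among the convex ones.
\end{theorem}
\begin{proof}
Let $q\ge1$ and $2\le r\le m+1$.
Let $N$ be the disjoint union of a set $M$ of $qr$ players, the set $W$, and one more player $o$.
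Put $\varphi(l)=4^{nl}-1$ and $G=\varphi(qr)$, and define
\[
v(S)=\varphi(|S\cap M|)-G\gamma(S)-(n+1)G\,[o\in S]+nG\,[S=N].
\]
Each term is supermodular, and $v(N)=0$.
Put $s_e=(q-e+1)r$ and $K_e=k\varphi(s_e)$ for $1\le e\le q+1$, where $k\ge K_0(n)$.
Since $\varphi(l-1)\le4^{-n}\varphi(l)$, we have $K_{e+1}\le4^{-n}K_e$.
For the same reason, if $e\le q$ and $M'\subseteq M$ has $s_e$ members, then the chain $C_j=M'\cup W_j$ satisfies \eqref{eq:chain} in the game $kv$ with $K=K_e$.

We construct a vector $x$ in $q$ rounds.
Choose an ordering of $M$, and for each round choose a premium sequence of length $r$ and sum $m+1$.
Let $M_e$ be the set of the $s_e$ members of $M$ who are unpaid before round $e$.
In round $e$, pay the first $r$ of them the amounts $p_1,\dots,p_r$ given by \eqref{eq:recursion} with $s=s_e$ and $K=K_e$.
Finally, put $x_W=0$ and $x_o=-x(M)$.
By \eqref{eq:order}, the payments in round $e$ lie strictly between $4^{-n}K_e$ and $K_e$.

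We first show that $x\in L(N,kv)$.
Let $T\ne N$ be a coalition.
If $o\in T$, then $x(T)\ge-nkG\ge kv(T)$.
If $T\subseteq W$, then $x(T)=0\ge kv(T)$.
Otherwise, let $e$ be the first round in which a member of $T$ is paid, so that $T\subseteq M_e\cup W$.
If $T=M_e\cup W_j$ for some $j$, then $T$ does not block $x$, by Proposition \ref{prop:chain}(i).
If not, then $x(T)>4^{-n}K_e\ge kv(T)$.

Next, let $z\in L(N,kv)$ satisfy $z\prec x$, and order the players by nonincreasing $z$.
We show by induction on $e$ that the first $er$ players belong to $M$ and receive the $er$ largest payoffs of $x$.
Assume this for $e-1$.
Let $M'$ consist of the remaining $s_e$ members of $M$, and put $S=M'\cup W\cup\{o\}$.
Then $z_S$ is majorized by the vector of the remaining payoffs of $x$.
The $r+1$ largest of these are the payments $p_1,\dots,p_r$ of round $e$ and a number that is at most $K_{e+1}\le p_{r+1}$.
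By Proposition \ref{prop:chain}(iii) for the chain $M'\cup W_j$, the next $r$ players receive $p_1,\dots,p_r$.
Consequently, all later players receive at most $K_{e+1}$.
If one of these $r$ players were outside $M$, the later players would include a set $T$ of $s_{e+1}+1$ members of $M$.
But
\[
kv(T)/|T|\ge k\varphi(s_{e+1}+1)/n>K_{e+1},
\]
contrary to Lemma \ref{lem:sandwich}(i).
This completes the induction.

For $e=q$, we have obtained $z_W\le0$.
The zero vector lies in $EL(W,kv)$, so $z_W=0$.
Hence $z$ is value-equivalent to $x$, and $x\in EL(N,kv)$.

Keep the ordering and the premium sequences fixed, and let $k\to\infty$.
By \eqref{eq:asymp}, $x/k$ converges, and its limit lies in every $\Lambda_\rho$.
The limit is strictly decreasing along the ordering of $M$, so it determines that ordering.
It also determines $\ell_0,\dots,\ell_{r-1}$ in each round.
These determine the premium sequence, since $d_h=(1-\ell_0-\dots-\ell_{h-1})/\ell_h$ and the sum is $m+1$.
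Therefore
\[
|\Lambda_\rho|\ge(qr)!\binom{m}{r-1}^{q}\ge(qr)!\,(m/r)^{q(r-1)}.
\]

Given a large $n$, take $r=\lceil\log n\rceil$, $q=\lfloor(n-n/\log n)/r\rfloor$ and $m=n-1-qr$.
Both $qr$ and $q(r-1)$ equal $n-O(n/\log n)$, and $\log(m/r)=\log n-O(\log\log n)$.
This gives the lower bound.
The upper bounds follow from Theorem \ref{thm:count}, as $n!\,n^{n-1}=(n!)^{2+o(1)}$.
\end{proof}

\subsection{The largest period}
In Example \ref{ex:unanimity}, the limit set reveals whether a single division leaves remainder one.
We now precede such a division by many divisions by the same prime.

\begin{theorem}\label{thm:long}
For every $n\ge5$, there is a discrete convex game with $n$ players whose period is divisible by
\[
\prod_{\substack{3\le d\le n-2\\ d\ \mathrm{prime}}}d^{\,n-1-d}.
\]
Hence the largest period is $\exp((1/2+o(1))n^2)$, among all discrete games with $n$ players as well as among the convex ones.
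\end{theorem}
\begin{proof}
Let $m=n-2$ and $w_j=j+2$, and consider the convex game
\[
v(S)=[\{1,2\}\subseteq S]-\gamma(S).
\]
In the game $kv$, the chain $C_j=\{1,\dots,j+2\}$ satisfies \eqref{eq:chain} with $s=2$ and $K=k$.

Fix a prime $d$ with $3\le d\le n-2$, and put $t=n-1-d$.
Let $b=(d-1,1,\dots,1)$ have length $t$.
Then $|b|=m-1$ and $d_1=\dots=d_t=d$, and $1,\dots,t$ is a $b$-list.
Define
\[
a=(\ell_0,\dots,\ell_{t-1},\ell_t,\ell_t,\underbrace{\mu,\dots,\mu}_{d-1}),
\qquad\mu=\frac{d-2}{d-1}\,\ell_t.
\]
Note that $0<\mu<\ell_t$.
The following claim is proved below.

\begin{claim}\label{claim}
For all sufficiently large $k$, we have $a\in\Lambda_k$ if $R_t\equiv1\pmod d$, and $a\notin\Lambda_k$ if $R_t\equiv0\pmod d$.
\end{claim}

Suppose that the period is not divisible by $d^t$.
Then it divides $Q=2Q_0d^{t-1}$ for some $Q_0$ prime to $d$.
By \eqref{eq:recursion},
\[
R_1=\lfloor k/2\rfloor-(d-1),\qquad R_{h+1}=R_h-\lceil R_h/d\rceil-1\quad(1\le h<t).
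\]
Increasing $k$ by $Q$ therefore increases $R_h$ by $Q_0(d-1)^{h-1}d^{t-h}$.
For $h=t$, this number is prime to $d$.
Along $k,k+Q,k+2Q,\dots$, the number $R_t$ thus takes every residue modulo $d$, while the limit set stays the same.
This contradicts Claim \ref{claim}, so $d^t$ divides the period.

The logarithm of the product in the theorem is $\sum_{j\le n-2}\sum_{3\le d\le j}\log d$, where $d$ ranges over primes.
By the prime number theorem, this is $(1/2+o(1))n^2$.
The matching upper bound is given by \eqref{eq:upper}.

It remains to prove Claim \ref{claim}.
By Theorem \ref{thm:periodic}, for large $k$ we have $a\in\Lambda_k$ if and only if some element of $EL(N,kv)$ is within $\sqrt k$ of $ka$ in every coordinate.

\medskip\noindent
(1) {\em The case $R_t=\kappa d+1$, $\kappa\in\Z$.}
Let $x$ pay $p_h$ to player $h$ for $h\le t$, pay $\kappa+1=p_{t+1}$ to each of the players $t+1$ and $t+2$, and divide the rest of $k$ near-uniformly.
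Then $x=ka+O(1)$, so all its components are positive.
We show that $x\in EL(N,kv)$.

A coalition outside the chain has nonpositive worth and does not block $x$.
Neither does $C_j$ for $j<m-1$, by Proposition \ref{prop:chain}(i).
Suppose that $C_{m-1}=\{1,\dots,n-1\}$ blocks $x$ via $y$.
Comparing $y$ with a $b$-allocation by Lemma \ref{lem:flat}, we find that $y$ divides $R_t$ near-uniformly among $t+1,\dots,n-1$.
Only one of these players then receives more than $\kappa$, a contradiction.
So $x\in L(N,kv)$.

Let $z\in L(N,kv)$ satisfy $z\prec x$.
By Proposition \ref{prop:chain}(iii), the $t$ richest players in $z$ form a $b$-list and receive $p_1,\dots,p_t$.
All other players receive at most $\kappa+1$.
Suppose that at most one of them receives $\kappa+1$.
Then $z_{C_{m-1}}\le u$ for some $b$-allocation $u$ with that list.
Since $z_n\ge\min z\ge\min x>0$, we have $z(C_{m-1})<k$, so $C_{m-1}$ blocks $z$ via $u$.
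This is impossible.
Hence the $t+2$ largest components of $z$ are those of $x$, and $x\prec z$ by Lemma \ref{lem:flat}.
Thus $x\in EL(N,kv)$.

\medskip\noindent
(2) {\em The case $R_t=\kappa d$, $\kappa\in\Z$.}
Suppose that $y\in EL(N,kv)$ is within $\sqrt k$ of $ka$.
Its $t$ richest players are $1,\dots,t$, in this order.
We show by induction that $y_h=p_h$ for $h\le t$.

By \eqref{eq:asymp}, the $(h+1)$st largest component of $y$ is at most $\ell_hk+\sqrt k<\tau_h$.
So Proposition \ref{prop:chain}(ii) gives $y_h\ge p_h$.
Suppose that $y_h>p_h$.
Obtain $b'$ from $b$ by increasing $b_h$ by one, and let $x$ be a $b'$-allocation with list $1,\dots,t$.
Since $|b'|=m$, Proposition \ref{prop:chain}(iv) gives $x\in EL(N,kv)$.
For $A=\{1,\dots,h\}$ we have $x_A\le y_A$, whereas
\[
\max_{N\setminus A}x=\frac{\alpha_h}{d+1}\,k+O(1),\qquad
\max_{N\setminus A}y\ge\frac{\alpha_h}{d}\,k-\sqrt k.
\]
For large $k$ this contradicts Proposition \ref{prop:unique}.
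Hence $y_h=p_h$.

The $b$-allocation with list $1,\dots,t$ pays $\kappa=\ell_tk+O(1)$ to each of the players $t+1,\dots,n-1$.
In $y$, the players $t+3,\dots,n-1$ receive less than $\kappa$, and there is such a player because $d\ge3$.
Since $C_{m-1}$ does not block $y$, some $i\in\{t+1,t+2\}$ has $y_i\ge\kappa+1$.
A $(b_1,\dots,b_t,1)$-allocation with list $1,\dots,t,i$ pays $\kappa+1$ to $i$ and lies in $EL(N,kv)$.
By Lemma \ref{lem:flat}, $y$ is near-uniform outside this list.
But the players outside it include one who receives at least $\ell_tk-\sqrt k$ and one who receives at most $\mu k+\sqrt k$.
This contradiction proves Claim \ref{claim}.
\end{proof}

\section{Conclusion}
The effect of indivisible money on the egalitarian solution does not in general vanish with the monetary unit.
The solution sets approach a cycle of finite sets, and we have determined the largest size and the largest period up to a factor $1+o(1)$ in the exponent.
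For convex games, the most equal limits are the strong constrained egalitarian allocations up to value-equivalence, and the continuous egalitarian solution is the only limit exactly when it is equal division subject to individual rationality.
We have described the limit sets as a whole only by recursion over coalitions.
A direct description for convex games, comparable to the algorithm of Dutta--Ray, remains open.

\end{document}
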